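# Bottleneck Rounding and the Limits of Convex Relaxations for Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottleneck assignment rounding (BAR) tightens the covering tree bound for quadratic assignment by solving a matching problem on min-marginals. The covering tree bound is the value of a small linear program, so it is natural to ask whether some small convex relaxation also accounts for the gain from rounding. We show that none does. If the $n$ parts form disjoint chains of $L$ parts each, the standard linear relaxation recovers a fraction $1/L$ of the gain. Any larger constant fraction requires linear programs of size $2^{\Omega(n)}$ and semidefinite programs of size $2^{n^{\Omega(1)}}$, even for $L=2$. Over all instances, the best fraction guaranteed by a linear program of size $n^r$ is $\Theta(r/n)$ for $6\le r\le n^{1/4}$. The lower-bounds are unconditional and use only instances on which BAR is exact.

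## 1. Introduction

Matching the features of two images is often posed as a quadratic assignment problem. Unary costs compare appearance, pairwise costs compare geometry, and no location may be used twice. Since the problem is intractable, a proposed matching is judged against a lower-bound on the optimal energy.

Most such bounds come from convex relaxations. Tree-reweighted belief propagation (TRW) [23] optimizes the dual of a linear program, as does the decomposition of Torresani et al. [22]. The Gilmore-Lawler bound is dominated by the linear program of Adams and Johnson [1], which begins a hierarchy of stronger ones [21]. Recent exact solvers use semidefinite programs [10].

Yarkony, Fowlkes and Ihler [25] proposed a bound of a different kind. They compute min-marginals on a covering tree, ignoring the one-to-one constraint, and then find the assignment whose largest min-marginal is smallest. They prove that the first step is equivalent to TRW and that the second can only improve the bound. This leaves open whether the second step is also subsumed by a relaxation of modest size.

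In this paper, we measure the fraction of the gain from rounding that a relaxation is guaranteed to recover. We consider all linear and semidefinite relaxations whose feasible set does not depend on the costs. They need not be symmetric or efficiently constructible.

| Instances | Relaxation | Best guaranteed fraction |
|---|---|---|
| chains of $L$ parts, $L$ fixed | linear, size $2^{o(n)}$ | $1/L+o(1)$ |
| chains of $L$ parts, any $L$ | semidefinite, size $s$ | at most $1/L+O(n^{-1/25}\log^2 (sn))$ |
| all, or only trees | linear, size $n^r$, $6\le r\le n^{1/4}$ | $\Theta(r/n)$ |

In particular, for every linear relaxation of polynomial size there is a tree-structured instance with nonnegative costs on which BAR certifies the optimum $1$ while the relaxation certifies only $O(1/n)$.

Lower-bounds on the size of relaxations originate with Yannakakis [24]. Those for NP-hard problems [6, 14] do not compare relaxations with an efficiently computable bound. Closer to our question are the exponential bounds for the matching polytope, due to Rothvoss [20] in the linear case and to OpenAI [17] in the semidefinite case, and the bound for exact bipartite matching [11]. These rest on parity constraints. BAR uses only Hall's condition, which has a small linear description. Göös, Jain and Watson [7] point out that bipartite matching is easy for linear programs even though finding an edge that leaves a Hall set requires linear communication [19]. We show that the hardness returns once such edges are counted in groups of two.

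Section 2 gives definitions and section 3 constructs relaxations which recover part of the gain. Sections 4 and 5 give matching limits for linear programs, and section 6 treats semidefinite programs. Two spectral estimates are proved in the supplement.

## 2. Bounds and Relaxations

There are $n$ parts and $n$ locations. Part $i$ is placed at $X_i$, and $X_{i;k}$ indicates that $X_i=k$. The problem is to minimize

$$E(X,\theta)=\sum_i\theta_i(X_i)+\sum_{i,j}\theta_{ij}(X_i,X_j)$$

over the set $\mathcal A$ of one-to-one assignments.

A covering tree contains each edge of the interaction graph once, duplicating nodes as needed and dividing each unary cost among the copies. An acyclic graph serves as its own cover. Let $E_{CT}$ be the unconstrained minimum on the cover, for whichever division is used. Let $H(i,k)$ be the largest min-marginal for state $k$ among the copies of $i$. The rounded bound and its *gain* are

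$$E_{BAR}=\min_{X\in\mathcal A}\max_i H(i,X_i),\qquad \Delta=E_{BAR}-E_{CT}.$$

It is shown in [25] that $E_{CT}\le E_{BAR}\le\min_{X\in\mathcal A}E(X,\theta)$.

A *relaxation* is a convex set $P$ containing the vector $(X_{i;k},\,X_{i;k}X_{j;l})$ of every assignment. It is *linear of size $s$* if it is an affine image of a polyhedron with $s$ inequalities. It is *semidefinite of size $s$* if it is an affine image of a set defined by one $s\times s$ linear matrix inequality. Its bound $E_P(\theta)$ is the infimum of the linearized energy over $P$. We say that $P$ *recovers the fraction* $\rho\in[0,1]$ on a class of instances if, throughout the class,

$$E_P(\theta)\ge E_{CT}+\rho\Delta .$$

### 2.1. Run energies

A *marking* $u=(I,K)$ is a set $I$ of parts and a set $K$ of locations with $|I|=|K|+1$. A pair $(i,k)$ is *positive* if only $i$ is marked, *negative* if only $k$ is marked, and *neutral* otherwise. Let $y_i$ indicate that $(i,X_i)$ is positive, and let $N=\sum_i y_i$. An assignment has exactly $N-1$ negative pairs, so $N\ge1$.

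Arrange the parts in disjoint chains. The *run energy* of a marking counts the maximal runs of positive pairs:

$$E(X,\theta)=\sum_i y_i(1-y_{i^-}).$$

Here $i^-$ is the predecessor of $i$, and $y_{i^-}=0$ if there is none. Every positive pair has $H(i,k)\ge1$, and some assignment has $N=1$. Hence $E_{BAR}=1$ and this bound is exact. When $L$ divides $n$, we write $G_{n,L}$ for $n/L$ disjoint chains of $L$ parts.

The following is the standard factorization theorem [24, 9].

**Lemma 2.1** *Suppose a relaxation of size $s$ recovers $\rho$ on a family of run energies, and let $S(\theta,X)=E(X,\theta)-\rho$. If it is linear, then $S=\sum_{R=0}^s f_R(\theta)g_R(X)$ with $f_R,g_R\ge0$. If it is semidefinite, then $S=\operatorname{Tr}A(\theta)B(X)$ with positive semidefinite matrices of order $s+1$.*

**Proof** Since $E_{CT}\ge0$ and $E_{BAR}=1$, the inequality $E\ge\rho$ is valid on $P$. By conic duality, $E-\rho$ is a nonnegative constant plus the inner product of a dual multiplier with the slack of the constraints. In the semidefinite case, first restrict to the smallest face of the cone containing the feasible set, so that strong duality holds. Evaluate this identity at a fixed preimage of each assignment. ∎

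## 3. Recovering Part of the Gain

The *degree $r$ relaxation* consists of the first and second moments of the linear functionals on $\mathbb R^{\mathcal A}$ which send $1$ to $1$ and are nonnegative on monomials of degree at most $r$. This is the hierarchy of [1, 21]. It has size at most $n^{2r}$ for $r\ge2$. Call a function *$r$-positive* if it is a nonnegative combination of these monomials on $\mathcal A$. The relaxation certifies $E\ge\tau$ whenever $E-\tau$ is $r$-positive.

**Theorem 3.1**

(a) *Degree $2$ recovers $1/L$ on acyclic graphs whose components have at most $L$ parts.*

(b) *Degree $r+2$ recovers $1-(1-1/n)^r$ on all instances.*

(c) *For fixed $\rho<1$, a semidefinite relaxation of size $n^{O(\sqrt n)}$ recovers $\rho$ on all instances.*

(d) *A linear relaxation of size $O(4^nn^6)$ recovers the whole gain on all instances.*

**Proof** The pairs with $H(i,k)<E_{BAR}$ contain no perfect matching. By Hall's theorem, there is a marking whose positive pairs all have $H(i,k)\ge E_{BAR}$. Both $N-1$ and $n-N$ count pairs, so both are $1$-positive.

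Dynamic programming toward any node of the cover writes $E$ as the min-marginal at that node plus nonnegative unary and pairwise terms. Hence $E-E_{CT}$ is $2$-positive and $y_i(E-E_{BAR})$ is $3$-positive.

For (a), let $E_c$ be the energy of component $c$. Rooting $c$ at $i$ shows that $E_c-\min E_c-\Delta y_i$ is $2$-positive. Averaging over $i\in c$ and summing over $c$ shows the same for $E-E_{CT}-\Delta N/L$. Now add $\Delta(N-1)/L$.

For (b) and (c), let $\phi$ be a polynomial with $\phi(0)=0$. Then

$$E-E_{CT}-\rho\Delta=\frac{\phi(N)}{N}\sum_i y_i(E-E_{BAR})+(1-\phi(N))(E-E_{CT})+\Delta(\phi(N)-\rho).$$

For (b), put $w=1-N/n$, $\phi=1-w^r$ and $\rho=\phi(1)$. We have

$$\frac{\phi(N)}N=\frac1n\sum_{j<r}w^j,\qquad \phi(N)-\rho=\frac{N-1}n\sum_{j<r}w^j(1-1/n)^{r-1-j},$$

so every term is $(r+2)$-positive.

For (c), take $\phi=1-p^2$, where $p$ is a rescaled Chebyshev polynomial of degree $O(\sqrt n)$ with $p(0)=1$ and $p^2\le1-\rho$ on $[1,n]$. (A similar square-root saving for matchings appears in [12].) The polynomials $\phi/N$, $1-\phi$ and $\phi-\rho$ are nonnegative on $[1,n]$. By the Markov-Lukács theorem, each is a sum of squares multiplied by products of $N-1$ and $n-N$. Monomials equal their own squares, so the whole expression is a sum of squares of degree $O(\sqrt n)$. Requiring the functional to be nonnegative on all such squares is a matrix inequality of size $n^{O(\sqrt n)}$.

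For (d), use $E-E_{BAR}=N^{-1}\sum_i y_i(E-E_{BAR})$. It suffices to require nonnegativity on $N^{-1}$ times each monomial of degree at most three, for each marking. ∎

## 4. Linear Relaxations on Short Chains

We now show that the constant $1/L$ cannot be improved at subexponential cost. The idea is that a small factorization can only inspect a few pairs of an assignment. To produce the offset $-\rho$, it must pay about $\rho$ for each negative pair. An entirely positive chain creates $L-1$ negative pairs but has slack only $1-\rho$, which forces $\rho\le1/L$.

We first make this precise on a subproblem of constant size. Comparing inputs with different numbers of violations follows [20, 7], and the information argument follows [2, 3].

Fix $L\ge2$ and $\rho>1/L$. Choose $t\ge3$ with $\frac2{t-1}<\frac{L\rho-1}{L-1}$, and put $w=2t+L+30$. A *window* consists of one whole chain, $w+3$ *free* parts from distinct other chains, and $w+3+L$ locations. Let $u$ and $x$ range over the markings and assignments of the window.

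A *pattern* is a set of disjoint pairs, each signed positive or negative. Let $T(u,x)$ be the pattern of non-neutral pairs of $x$. A *triple* is a pattern with two positive pairs and one negative pair, all on free parts. A marking is *rich* if it has at least two marked and two unmarked free parts, and likewise for locations.

Draw a uniform triple $T$ and then a uniform $(u,x)$ with $T(u,x)=T$. Let $D$ reveal either $u$ or $x$ according to a fair coin. For a function $F(u,x)$, define

$$\operatorname{Dev}(F)=\mathbb E\,\bigl|F-\mathbb E[F\mid T,D]\bigr|.$$

**Lemma 4.1** *Let $F=f(u)g(x)$ with $f,g\ge0$ and $\operatorname{Dev}(F)=0$. There are numbers $c_C\ge0$, indexed by subsets of triples, such that*

$$F(u,x)\ge\sum_{C\subseteq T(u,x)}c_C$$

*for all rich $u$ and all $x$, with equality when $T(u,x)$ is a triple.*

**Proof** Let $\mathcal U_C$ be the rich markings which give the pairs of $C$ their signs. Let $\mathcal X_C$ be the assignments containing those pairs. Call a subset $C$ of a triple a *core* if $f$ is a positive constant on $\mathcal U_C$ and $g$ is a positive constant on $\mathcal X_C$. Call two cores *compatible* if their union is a pattern. Compatible cores have the same constants, since their sets $\mathcal U$ intersect and their sets $\mathcal X$ intersect.

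We first show that a triple $T=T(u,x)$ with $F(u,x)>0$ is a core. Among inputs with pattern $T$, changing $u$ alone or $x$ alone does not change $F$. The marking which gives $T$ its signs and marks nothing else has pattern $T$ with every assignment in $\mathcal X_T$. Hence $F$ is constant on all inputs with pattern $T$, and $g$ is constant on $\mathcal X_T$. Every marking in $\mathcal U_T$ has pattern $T$ with some assignment, so $f$ is constant on $\mathcal U_T$.

Next we show that the intersection $C_0=C\cap C'$ of compatible cores is a core. Let $T\supseteq C_0$ be a triple whose remaining pairs avoid all parts and locations of $C\cup C'$. Construct $(u,x)$ as follows.

1. Put the pairs of $C'\cup T$ in $x$.
2. Let $u$ give $C\cup T$ their signs and leave the endpoints of $C'\setminus C$ unmarked.
3. Match each endpoint of $C\setminus C'$ to an unused element, and give that element the same mark.
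4. Pair the remaining elements neutrally, making $u$ rich.

Then $T(u,x)=T$, $u\in\mathcal U_C$ and $x\in\mathcal X_{C'}$. Thus $F(u,x)>0$, so $T$ is a core compatible with $C$.

Now let $T\supseteq C_0$ be any triple. Choose triples $T_1,T_2$ as above whose pairs outside $C_0$ avoid each other and $T$. Repeating the construction with $T_1,T_2$ in place of $C,C'$ shows that $T$ is a core with the same constants. As $T$ varies, the sets $\mathcal X_T$ cover $\mathcal X_{C_0}$, and by richness the sets $\mathcal U_T$ cover $\mathcal U_{C_0}$. So $C_0$ is a core.

It follows that each $T(u,x)$ contains at most one inclusion-minimal core. Let $c_C$ be the value of $F$ on $\mathcal U_C\times\mathcal X_C$ for minimal cores, and zero otherwise. The inequality follows. Equality holds on triples because a triple with $F>0$ is a core and so contains a minimal one. ∎

**Lemma 4.2** *There is $\delta=\delta(L,\rho)>0$ such that every decomposition $S=\sum_R F_R$ on a window into nonnegative rank-one terms has $\sum_R\operatorname{Dev}(F_R)\ge\delta$.*

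**Proof** Let $\nu_j$ draw a uniform pattern with $j$ positive and $j-1$ negative pairs on free parts. Let $\nu_*$ draw a uniform pattern with $L$ positive pairs on the chain and $L-1$ negative pairs on free parts. In both cases, complete the pattern to $(u,x)$ with $u$ rich. Writing $\nu(F)$ for expectation, define

$$W=2\nu_1-\nu_2+\frac{\nu_*}{L-1}+\frac{\nu_t}{\binom t2}.$$

The energy is $j$ under $\nu_j$ and $1$ under $\nu_*$. Therefore

$$W(S)\le\frac{1-L\rho}{L-1}+\frac2{t-1}<0.$$

Let $C$ have $a\le2$ positive and $b\le1$ negative pairs on free parts. By symmetry, $W(\mathbf 1[C\subseteq T])$ is a positive multiple of

$$2\binom1a\binom0b-\binom2a+\frac{\mathbf 1[a=0]}{L-1}\binom{L-1}b+\binom ta\binom{t-1}b\Big/\binom t2 .$$

The negative term is offset by the first term if $b=0$ and $a\le1$, by the third if $(a,b)=(0,1)$, and by the fourth if $a+b\ge2$. The only negative part of $W$ is supported on triples. Lemma 4.1 therefore gives $W(F)\ge0$ for every nonnegative rank-one $F$ with $\operatorname{Dev}(F)=0$.

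The nonnegative rank-one matrices with $\|F\|_1=1$ form a compact set. Hence for each $\eta>0$ there is $C_\eta$ such that every nonnegative rank-one $F$ satisfies

$$W(F)\ge-\eta\|F\|_1-C_\eta\operatorname{Dev}(F).$$

Sum this over $R$, using $\sum_R\|F_R\|_1=\|S\|_1$, and take $\eta=|W(S)|/(2\|S\|_1)$. ∎

**Theorem 4.3** *For fixed $L\ge2$ and $\rho>1/L$, every linear relaxation recovering $\rho$ on $G_{n,L}$ has size $2^{\Omega(n)}$.*

**Proof** Take the factorization from Lemma 2.1 and let $q=\lfloor(n/L-3)/(w+1)\rfloor$. Select $q$ whole chains, one free part from each of $qw+3$ other chains, and as many locations as selected parts. Leave everything else unmarked and matched in a fixed way.

Partition the selected elements uniformly at random into a block and $q$ labelled cells. The block has three free parts and three locations. Each cell has one chain, $w$ free parts and $w+L$ locations. Call the partition $\Pi$.

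Put a uniform triple $T$ on the block. In each cell $j$, independently choose a uniform configuration $Y_j$ of marks and assignment in which all pairs are neutral. Let $D_j$ reveal either the marks or the assignment of the cell, according to a fair coin.

The resulting input $(u,X)$ has energy $2$. Draw $R$ with probability $f_R(u)g_R(X)/(2-\rho)$. The $Y_j$ are independent given $(\Pi,T,D_1,\dots,D_q)$, so the conditional mutual informations satisfy

$$\sum_j \mathrm I(Y_j;R\mid \Pi,T,D_1,\dots,D_q)\le\ln(s+1).$$

Fix $j$ whose term is at most $\ln(s+1)/q$. The block and cell $j$ form a window. Let $\mathcal C$ record the other cells and their variables $D_i$. Given $\mathcal C$, the contents of the window have the distribution used to define $\operatorname{Dev}$.

Average $f_Rg_R$ over the other cells given $\mathcal C$, and call the result $F_R$. In each of those cells either the marks or the assignment are fixed, so $F_R$ has rank at most one. Those cells are neutral, so $\sum_R F_R=S$ on the entire window. Moreover, $F_R/(2-\rho)$ is the conditional probability of $R$ given $\mathcal C$ and the contents of the window. Lemma 4.2 and Pinsker's inequality give

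$$\delta\le\mathbb E_{\mathcal C}\sum_R\operatorname{Dev}(F_R)\le2\sqrt{2\ln(s+1)/q}.$$

Thus $\ln(s+1)\ge\delta^2q/8=\Omega(n)$. ∎

## 5. Linear Relaxations of Polynomial Size

The compactness argument gives no useful rate when $L$ grows with $n$. To obtain the exact order, we split each term of the factorization into pseudorandom pieces, in the manner of [8].

Put $\kappa=n^{1/20}$. Call a set of bijections *spread* if conditioning on any $j$ pairs multiplies its density by at most $\kappa^j$.

**Lemma 5.1** *Let $n$ be large, $1\le d\le120n^{1/4}$, $n-d\le n'\le n$ and $|\ell-n'/2|\le2d$. Let $\mathcal G$ be a spread set of bijections between two $n'$-sets, with density $\alpha\ge n^{-d}$. For $\ell$-sets $Z,K$, put*

$$h(Z,K)=\Pr[X\in\mathcal G\mid X(Z)=K]/\alpha .$$

*Let $\bar h(Z,K)$ average $h(Z',K)$ over the sets $Z'$ obtained by exchanging one element of $Z$ for one outside it. Then $|h-1|\le1/4$ and $|\bar h-h|\le1/n$ for all but a fraction $n^{-5d}$ of the pairs $(Z,K)$.*

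**Proof** See the supplement.

**Theorem 5.2** *Let $1\le r\le n^{1/4}$ be an integer. A linear relaxation of size $n^r$ recovers at most $O(r/n)$ on tree-structured instances.*

**Proof** Assume $n$ is large. Put $d=20(r+5)$, $t=\lfloor n/(10d)\rfloor$ and $m=\lfloor n/2\rfloor$. Draw a uniform marking with $|I|=m$. Let $\theta$ be its run energy on a chain which begins with the elements of $I$ in uniformly random order.

*The test.* Given $A\subseteq I$ and $B$ disjoint from $I$ with $|A|=|B|+1$, put $Z=(I\setminus A)\cup B$ and draw $X$ uniformly subject to $X(Z)=K$. The positive pairs then lie on $A$ and the negative pairs on $B$.

Under $\nu_j$, the sets $A,B$ are uniform of sizes $j,j-1$. Under $\nu_*$, the set $A$ is a uniform interval of length $t$ within $I$, and $B$ is uniform of size $t-1$. After averaging over $\theta$, each of these distributions makes $X$ uniform, and makes $Z,K$ independent and uniform. Define

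$$W_\theta=2\nu_1-\nu_2+\frac{20}t\,\nu_*+\frac{20}{t^2}\,\nu_t .$$

Since $W_\theta(1)\ge1$ and $\nu_2(E)=2-2/m$,

$$W_\theta(S)\le 2/m+40/t-\rho.\tag{1}$$

We will show that every set $\mathcal G$ of assignments satisfies

$$\mathbb E_\theta\max\{0,-W_\theta(\mathbf 1_{\mathcal G})\}\le2n^{-r-5}.\tag{2}$$

This suffices. Scale each nonzero term in Lemma 2.1 so that $\max g_R=1$. Then $f_R\le n$, and $g_R$ is an average of indicators of its level sets. So (2) gives $\mathbb E_\theta W_\theta(S)\ge-4n^{-4}$, and (1) gives $\rho=O(r/n)$.

*Splitting into pieces.* While the remaining set has density above $n^{-r-5}$, choose a partial matching $T$ maximizing $\kappa^{-|T|}$ times the density of that set conditional on $T$. Remove the assignments containing $T$ as one piece.

By maximality, $|T|\le d$, and the piece is spread on the remaining elements with density at least $n^{-d}$. Each $T$ is used at most once, so there are at most $n^{3d}$ pieces. The final remainder contributes at most $n^{-r-5}$ to (2).

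Fix a piece $\mathcal G_T$. Call $Z$ *consistent* if $i\in Z\Leftrightarrow k\in K$ for every $(i,k)\in T$. The probability of $\mathcal G_T$ given $X(Z)=K$ is zero for inconsistent $Z$. For consistent $Z$ it equals $\gamma h$, where $h$ is evaluated after deleting the elements of $T$, and $\gamma$ does not depend on $Z$.

Call a consistent $Z$ *bad* if the conclusion of Lemma 5.1 fails there. By Markov's inequality, with probability at least $1-4n^{5-5d}$ over $\theta$, each of the four distributions gives the bad sets probability at most $n^{-5}$. We show that $W_\theta(\mathbf 1_{\mathcal G_T})\ge0$ for such $\theta$. The other instances contribute at most $4n^{5-5d}$ per piece, which yields (2).

*Positivity on one piece.* Under $\nu_1$ and $\nu_2$, every possible $Z$ has probability at least $n^{-3}$, so none is bad. Let $T$ have $a$ positive pairs and $b$ negative pairs. Let it have $c$ neutral pairs on $I$ and $c'$ neutral pairs off $I$. In falling factorial notation, the probability of consistency under $\nu_j$ is

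$$p_j=\frac{j^{\underline a}\,(m-j)^{\underline c}}{m^{\underline{a+c}}}\cdot\frac{(j-1)^{\underline b}\,(n-m-j+1)^{\underline{c'}}}{(n-m)^{\underline{b+c'}}}.$$

We may assume $p_2>0$, so that $a\le2$, $b\le1$ and $p_2\ge n^{-3}$. Passing from $j=2$ to $j=t$ multiplies each of the $c+c'\le d$ neutral factors by at least $1-3t/n$. Hence $p_t\ge\frac12(t/2)^{a+b}p_2$. Discarding the bad sets, we obtain

$$\nu_2(\mathcal G_T)\le\tfrac54\gamma p_2,\qquad \nu_t(\mathcal G_T)\ge\tfrac14(t/2)^{a+b}\gamma p_2 .$$

There are four cases.

- If $(a,b)=(0,0)$, then $p_1\ge p_2$, so $2\nu_1(\mathcal G_T)\ge\frac32\gamma p_2$.
- If $(a,b)=(1,0)$, then $p_2\le2p_1$. Exactly one $Z$ is consistent under $\nu_1$, and the consistent sets under $\nu_2$ are its single exchanges outside $T$. Thus $\nu_2(\mathcal G_T)=\gamma p_2\bar h\le2\nu_1(\mathcal G_T)+\gamma p_2/n$. The $\nu_t$ term is at least $\gamma p_2/t$ and covers the excess.
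- If $(a,b)=(0,1)$, a random interval avoids the $c$ neutral parts with probability at least $1-3ct/n$. The same calculation as for $\nu_t$ gives $\nu_*(\mathcal G_T)\ge t\gamma p_2/8$, so the $\nu_*$ term is at least $\frac52\gamma p_2$.
- If $a+b\ge2$, the $\nu_t$ term is at least $\frac54\gamma p_2$.

In each case $W_\theta(\mathbf 1_{\mathcal G_T})\ge0$. ∎

Together with Theorem 3.1(b), this shows that the optimal fraction is $\Theta(r/n)$ for $6\le r\le n^{1/4}$.

## 6. Semidefinite Relaxations

By Theorem 3.1(c), semidefinite programs need not have size $2^{\Omega(n)}$. We show that they still need size $2^{n^{\Omega(1)}}$. The proof turns a small factorization into a low-degree sum of squares and then rules out the latter.

The first step averages over the internal configuration of groups of parts and locations. This device is used for the matching polytope in [17]. We prove the version needed here and claim no priority for it.

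### 6.1. Reduction to low degree

Let $q=h^3$. A *switch* has $q+a$ parts and $q+a'$ locations, where $a,a'\ge1$. A *wiring* $x$ chooses an ordered list of $a$ terminal parts and $a'$ terminal locations, and matches the other $q$ parts to the other $q$ locations. A *local marking* $u$ marks $h$ parts and $h$ locations.

Each *state* $z$ of the switch defines a joint distribution with $x$ uniform. In state $0$, $u$ marks $h$ random pairs of $x$. A nonzero state specifies one position in each list of terminals, and $u$ marks these two terminals and $h-1$ random pairs. By symmetry, $u$ is uniform in every state. Write $(\mathcal T_zb)(u)=\mathbb E_z[b(x)\mid u]$.

**Lemma 6.1** *As an operator between $L^2$ spaces, $\|\mathcal T_z-\mathcal T_0\|\le5/\sqrt h$.*

**Proof** See the supplement.

For vectors of states, write $\gamma\preceq z$ if each $\gamma_j$ is $0$ or $z_j$. Let $|\gamma|$ count the nonzero entries.

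**Lemma 6.2** *Take $p$ independent switches, each with at most $p$ nonzero states, and let $h=25p^8$. Let $A(u)$ and $B(x)$ be positive semidefinite, with Frobenius norms at most $\alpha$ and $\beta$. There are vectors $w_\gamma$ with $\|w_\gamma\|^2\le e\alpha\beta$ such that, for every state vector $z$,*

$$\mathbb E_z\operatorname{Tr}A(u)B(x)=\Bigl\|\sum_{\gamma\preceq z}p^{-|\gamma|}w_\gamma\Bigr\|^2 .$$

**Proof** We use a classical inequality. If $U,V\succeq0$ and $D=U^{1/2}-V^{1/2}$, then $\|D^2\|_F\le\|U-V\|_F$. Indeed, a unit eigenvector $\xi$ of $D$ with eigenvalue $\lambda$ satisfies

$$|\xi^\top(U-V)\xi|=|\lambda|\,\xi^\top(U^{1/2}+V^{1/2})\xi\ge\lambda^2,$$

and we square and sum over an eigenbasis.

Consider one switch, holding the other variables fixed. Put $D_0=(\mathcal T_0B)^{1/2}$, and $D_z=(\mathcal T_zB)^{1/2}-D_0$ for $z\ne0$. Stack $D_0$ and the matrices $pD_z$ vertically to form $D$, and let $B'=DD^\top$. Then

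$$\mathcal T_zB=R_zB'R_z^\top,$$

where the constant matrix $R_z$ takes block $0$ and, if $z\ne0$, adds $1/p$ times block $z$. Also,

$$\|B'\|_F=\|D^\top D\|_F\le\|\mathcal T_0B\|_F+p^2\sum_{z\ne0}\|\mathcal T_zB-\mathcal T_0B\|_F .$$

Lemma 6.1 gives $\|\mathcal T_z-\mathcal T_0\|\le p^{-4}$. So the root mean square of $\|B'\|_F$ is at most $1+1/p$ times that of $\|B\|_F$.

Apply the same step to $B'$ at the next switch, and continue through all $p$ switches. The matrices $R_z$ are constant, so they commute with the later averages. We obtain a positive semidefinite block matrix $\tilde B(u)$ with $\mathbb E\|\tilde B\|_F\le e\beta$ and

$$\mathbb E_z[B(x)\mid u]=\sum_{\gamma,\gamma'\preceq z}p^{-|\gamma|-|\gamma'|}\tilde B_{\gamma\gamma'}(u).$$

The distribution of $u$ does not depend on $z$. The numbers $\mathbb E_u\operatorname{Tr}A(u)\tilde B_{\gamma\gamma'}(u)$ form a positive semidefinite matrix with diagonal entries at most $e\alpha\beta$. Take $w_\gamma$ with this Gram matrix. ∎

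### 6.2. A pigeonhole bound

Take $m=M\ell$ pigeons, in $M$ groups of $\ell\ge2$, and $m-1$ holes. For $1\le g\le M$, let $\mathcal M_g$ be the partial matchings which leave exactly $g$ whole groups unmatched and match all other pigeons. These leave $\ell g-1$ holes empty. The next proof combines a symmetry reduction as in [18] with the polynomial method of [15].

**Lemma 6.3** *Let $d\ge1$ and $M\ge36d^2$. Let $v$ be a vector-valued polynomial of degree at most $d$ in the edge indicators. If $\bigl|\|v\|^2-(g-\rho)\bigr|\le\eta$ on every $\mathcal M_g$, then*

$$\rho\le1/\ell+36d^2/m+2\eta .$$

**Proof** Let $\Phi(g)$ be the mean of $\|v\|^2$ on $\mathcal M_g$. Fix a set $J$ of $d$ holes, and let $\Gamma$ be the group of permutations of the other holes.

We first reduce to the case that $v$ is $\Gamma$-invariant. Under all permutations of holes, decompose the polynomials of degree at most $d$ as $\bigoplus_\lambda V_\lambda\otimes\mathbb R^{m_\lambda}$, with the $V_\lambda$ irreducible and inequivalent. A monomial involves at most $d$ holes, so each $V_\lambda$ that occurs contains a $\Gamma$-fixed unit vector $e_\lambda$.

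Write a coordinate of $v$ as $\sum_{\lambda,i}e_{\lambda,i}\otimes c_{\lambda,i}$, with the $e_{\lambda,i}$ orthonormal. Replace it by the separate coordinates $e_\lambda\otimes c_{\lambda,i}$. By Schur's lemma, this preserves the total value of every permutation-invariant quadratic form. In particular it preserves every $\Phi(g)$.

Now $v$ depends only on the contents $\sigma$ of the holes in $J$ and on the indicator vector $Y\in\{0,1\}^M$ of the unmatched groups. Averaging monomials over $\Gamma$ shows that, for each $\sigma$, it is a polynomial $v_\sigma(Y)$ of degree at most $d$. If $\sigma$ has $b$ empty holes, then

$$\Pr[\sigma\mid Y]=\frac{(\ell g-1)^{\underline b}}{(m-1)^{\underline d}}\prod_{\text{pigeons } i\text{ in }\sigma}\bigl(1-Y_{\mathrm{group}(i)}\bigr).$$

The mean of a polynomial in $Y$ over $|Y|=g$ is a polynomial in $g$ of no larger degree. Therefore

$$\Phi(g)=\sum_{b=0}^d(\ell g-1)^{\underline b}\,\Psi_b(g),$$

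where $\deg\Psi_b\le3d-b$. Each $\Psi_b$ is the mean of a function which is nonnegative on all of $\{0,1\}^M$. Hence $\Psi_b\ge0$ at $g=0,1,\dots,M$. Collecting the terms with $b\ge1$ gives

$$\Phi=\Psi_0+(\ell g-1)\Psi,\qquad \Psi\ge0\text{ at }g=1,\dots,M.$$

Put $\delta=36d^2/M\le1$. Suppose $Q$ has degree at most $3d$ and $|Q|\le1$ on $\{1,\dots,M\}$. Let $\Lambda=\max_{[0,M]}|Q'|$. Then $|Q|\le1+\Lambda$ on $[0,M]$, and Markov's polynomial inequality gives $\Lambda\le\frac\delta2(1+\Lambda)$. So $|Q(0)|\le1+\delta$.

We may assume $\rho\ge1/\ell+\eta$. Then $\Phi(g)\le g-1/\ell$, and hence $0\le\Psi(g)\le1/\ell$, for $g=1,\dots,M$. Applying the preceding bound to $\ell\Psi$ and to a multiple of $\Phi-(g-\rho)$ gives

$$-\rho+2\eta\ge\Phi(0)=\Psi_0(0)-\Psi(0)\ge-(1+\delta)/\ell .\qquad∎$$

**Theorem 6.4** *There is an absolute constant $C$ such that, for every $L$ dividing $n$, a semidefinite relaxation of size $s$ recovers at most $1/L+Cn^{-1/25}\log^2(sn)$ on $G_{n,L}$.*

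**Proof** For a small constant $c>0$, put

$$m_0=\lfloor cn^{1/25}\rfloor,\qquad d=\lceil10\log_2(sn)\rceil,\qquad \ell=\min\{L,\lfloor m_0/(36d^2)\rfloor\}.$$

If $\ell<2$, the claim follows from $\rho\le1$. Otherwise let $M=\lfloor m_0/\ell\rfloor\ge36d^2$ and $m=M\ell\ge m_0/2$.

Choose $M$ disjoint, mutually non-adjacent segments of $\ell$ consecutive parts. These parts are the pigeons. Choose $m-1$ locations as holes, and mark all pigeons and holes. From the other elements, form $p=2m-1$ switches with $h=25p^8$.

- The switch of pigeon $i$ has one terminal location, and one terminal part for each hole.
- The switch of hole $k$ has one terminal part, and one terminal location for each pigeon.

Assign pigeon $i$ to the terminal location of its switch. Assign terminal part $k$ of that switch to terminal location $i$ of the switch of hole $k$. Assign the terminal part of the switch of hole $k$ to that hole. The construction uses $O(m^{25})$ parts and equally many locations, so it fits when $c$ is small. Leave the rest unmarked and matched in a fixed way. The wirings now determine an assignment, and the local markings determine a marking.

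A matching in $\mathcal M_g$ determines a state vector $z$. Each switch takes the state naming its owner's partner, or state $0$ if its owner is unmatched. The positive pairs are then exactly those of the unmatched pigeons, so the energy is $g$.

Take $A,B$ from Lemma 2.1 and rescale them, in the spirit of [4]. Restrict to the span of the ranges of the matrices $B$. Change basis so that their convex combination of largest determinant is the identity. First-order optimality gives $\operatorname{Tr}B\le s+1$, and $S\le n$ gives $\operatorname{Tr}A\le n$. By Lemma 6.2,

$$g-\rho=\Bigl\|\sum_{\gamma\preceq z}p^{-|\gamma|}w_\gamma\Bigr\|^2,\qquad\|w_\gamma\|^2\le e(s+1)n .$$

Let $v$ keep the terms with $|\gamma|\le d$. It has degree at most $d$ in the edge indicators. The discarded terms have total norm at most

$$\sqrt{e(s+1)n}\,\sum_{j>d}\binom pjp^{-j}\le2^{-d}\sqrt{e(s+1)n}.$$

So Lemma 6.3 applies with $\eta=1/n$. Since $1/\ell\le1/L+72d^2/m_0$, the theorem follows. ∎

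### 6.3. Discussion

For fixed $L$ and $1/L<\rho<1$, the smallest linear relaxation recovering $\rho$ on $G_{n,L}$ has size $2^{\Theta(n)}$. The smallest semidefinite one has size between $2^{\Omega(n^{1/50})}$ and $2^{O(\sqrt n\log n)}$. We have not optimized the exponent $1/50$ and do not know the correct value. Taking $L=n$ shows that, on a single chain fixed in advance, every semidefinite relaxation of polynomial size recovers only a polynomially small fraction.

## 7. Conclusion

The two steps of the method in [25] differ in kind. The covering tree is a compact representation of a linear program, while bottleneck rounding yields bounds which no small linear or semidefinite relaxation can guarantee. BAR escapes these limits because its Hall set is found by thresholding the min-marginals, so the constraint it uses depends on the costs. The comparison is a worst-case one, and relaxations can be much tighter than BAR on other instances. It suggests that rounding remains worth computing alongside even a strong relaxation.

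---

# SUPPLEMENT

## 1. Proof of Lemma 5.1

All norms of functions use uniform probability measures. We need three known facts.

**Fact A** ([13, Theorem 1.8]) *Let $\mathcal G\subseteq S_{n'}$ have density $\alpha$, and suppose that conditioning on any $i$ pairs multiplies its density by at most $\kappa^i$. For $1\le j\le\min\{\frac18\ln(1/\alpha),10^{-5}n'\}$, the degree $j$ part of $g=\mathbf 1_{\mathcal G}/\alpha$ satisfies*

$$\|g^{=j}\|_2^2\le\bigl(C\kappa^2\ln(1/\alpha)/j\bigr)^j,$$

*where $C$ is an absolute constant.*

**Fact B** (see [5]) *The functions on $\ell$-subsets of an $n'$-set decompose into irreducible modules $V_j$ of shape $(n'-j,j)$, for $0\le j\le\min\{\ell,n'-\ell\}$. We have $\dim V_j=\binom{n'}j-\binom{n'}{j-1}$. In $\pm1$ coordinates, $V_j$ is the isomorphic restriction of the span of the products $\prod_{i=1}^j(\xi_{a_i}-\xi_{b_i})$ with distinct indices. Averaging over one exchange acts on $V_j$ as multiplication by $1-\frac{j(n'+1-j)}{\ell(n'-\ell)}$.*

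**Fact C** (Bonami, see [16]) *A polynomial $f$ of degree $2j$ on the cube satisfies $\|f\|_q\le(q-1)^j\|f\|_2$ for $q\ge2$.*

**Proof of Lemma 5.1** By Bayes' rule, $h$ is the kernel of the operator $\phi\mapsto\mathbb E_{X\in\mathcal G}\,\phi(X(\cdot))$. This operator preserves each $V_j$. Hence $h=1+\sum_{j\ge1}h_j$ with $h_j\in V_j\otimes V_j$, and Plancherel's formula on $S_{n'}$ gives

$$\|h_j\|_2^2\le\|g^{=j}\|_2^2/\dim V_j .$$

For $j>20d$ we have $\dim V_j\ge\binom{n'}{20d}/n\ge n^{10d-1}$. Since $\|g\|_2^2\le n^d$, the sum of these components has squared norm at most $n^{1-9d}$. So does its average over one exchange. By Chebyshev's inequality, both are at most $1/(4n)$ in absolute value outside a set of measure $32n^{3-9d}$.

Now let $1\le j\le20d$, and put $\Lambda=d\ln n\ge j$. We claim that $\|g^{=j}\|_2^2\le(C\kappa^2\Lambda/j)^j$. This is Fact A if $j\le\frac18\ln(1/\alpha)$. Otherwise it follows from $\|g\|_2^2=1/\alpha<e^{8j}$, after enlarging $C$. Since $\dim V_j\ge\frac12(n'/j)^j$,

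$$\|h_j\|_2^2\le2\,(C\kappa^2\Lambda/n')^j .$$

By Schur's lemma, the ratio of the squared norm on $\ell$-sets to the squared norm on the cube is constant on the span in Fact B. Evaluating it on one product gives

$$4^j\,\ell^{\underline j}\,(n'-\ell)^{\underline j}\big/(n')^{\underline{2j}}\ \ge\ 2^{-j}.$$

So $h_j$ extends to a polynomial of degree $2j$ on $\{\pm1\}^{2n'}$ with norm at most $2^j\|h_j\|_2$. The pairs of $\ell$-sets have measure at least $n^{-2}$ in this cube. Fact C with $q=6\Lambda$ therefore gives

$$\|h_j\|_q\le n^{2/q}(2q)^j\|h_j\|_2\le\bigl(C'\kappa\Lambda^{3/2}n^{-1/2}\bigr)^j .$$

The base tends to zero, because $\frac1{20}+\frac38<\frac12$. Thus $\Sigma=\sum_{j=1}^{20d}j|h_j|$ has $q$-norm at most $1/30$ for large $n$. It follows that $\Sigma\le1/10$ outside a set of measure $3^{-q}\le n^{-6d}$.

Outside both exceptional sets, $|h-1|\le\frac1{10}+\frac1{4n}\le\frac14$. The eigenvalue in Fact B is within $5j/n$ of one, so also

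$$|\bar h-h|\le\frac{5\Sigma}n+\frac2{4n}\le\frac1n .$$

The exceptional sets have total measure at most $n^{-5d}$. ∎

## 2. Proof of Lemma 6.1

We may assume $h\ge2$. The operator $\mathcal T_z\mathcal T_z^*$ describes two local markings drawn independently given the same wiring. Their joint distribution is invariant under separate permutations of parts and of locations. It is therefore uniform once the two intersection sizes are given. With probability at least $1-h^2/q$, the markings share no random pair. In that case the intersection sizes are $(0,0)$ in state $0$ and $(1,1)$ otherwise.

We compare this with a simpler operator $Q$. In state $0$, let $Q$ be the operator $\mathcal J$ which takes the mean. In a nonzero state, let $Q$ keep one random marked part and one random marked location, and draw a uniform local marking containing them. This distribution is also invariant, and it has the stated intersection sizes with probability at least $1-2h^2/q=1-2/h$.

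Both operators thus have the form $(1-2/h)M+(2/h)M'$, with the same $M$ and with doubly stochastic $M'$. Hence $\|\mathcal T_z\mathcal T_z^*-Q\|\le4/h$.

In a nonzero state, $Q$ is the tensor product of two walks, each moving from a set to one of its elements and back to a set. Each has the same nonzero eigenvalues as the corresponding walk on elements. That walk stays in place with probability $1/h$ and otherwise moves to a uniform other element, so its nontrivial eigenvalue lies in $[0,1/h]$. Therefore $\|Q-\mathcal J\|\le1/h$ in every state, and

$$\|\mathcal T_z-\mathcal J\|^2=\|\mathcal T_z\mathcal T_z^*-\mathcal J\|\le5/h .$$

The triangle inequality gives $\|\mathcal T_z-\mathcal T_0\|\le2\sqrt{5/h}\le5/\sqrt h$. ∎
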